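# Exact convexity conditions for Halpern-type iterations of averaged mappings in reflexive Banach spaces with a uniformly Gâteaux differentiable norm

Claude

*Autonomous unpublished manuscript*

**Abstract**

Huang and Hong proved a strong convergence theorem for a Halpern-type iteration driven by two sequences of averaged mappings in a Hilbert space. Among reflexive Banach spaces with a uniformly Gâteaux differentiable norm, we determine those in which their theorem holds. For pointwise compact sequences of mappings, in particular for two fixed mappings with oscillating weights, they are exactly the strictly convex spaces. For general sequences they are exactly the spaces with an explicit property strictly weaker than uniform convexity. We also give a necessary and sufficient condition on a pointwise compact, uniformly averaged sequence with a common fixed point under which Halpern's iteration converges to such a point for all anchors and all vanishing, nonsummable anchor weights. As an application, uniform convexity is removed from the convergence theorem for the Halpern-type proximal point algorithm for an m-accretive operator. If the space is neither strictly convex nor uniformly smooth, these last two results use a recent fixed point theorem for reflexive spaces.

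**MSC:** 47H09; 47H10; 47J25; 46B20

**Keywords:** averaged mapping; Halpern iteration; strict convexity; recurrent point; accretive operator

## 1 Introduction

In what follows, $X$ is a real reflexive Banach space with a uniformly Gâteaux differentiable norm, $J$ is its normalized duality mapping, and $C\subset X$ is nonempty, closed and convex. Every uniformly smooth space qualifies. No rotundity of the norm is assumed unless it is stated. We write $F(T)$ for the fixed point set of $T$. Given $\Omega\subset C$ and $u\in C$, at most one $p\in\Omega$ satisfies

$$\langle u-p,J(q-p)\rangle\le0,\quad\forall q\in\Omega. \tag{1}$$

When this point exists, we denote it by $Q_\Omega u$. In a Hilbert space it is the point of $\Omega$ nearest to $u$.

Iterations of Halpern's type [1] approximate $Q_\Omega u$ by giving the anchor $u$ weights $a_n\in[0,1]$ with

$$a_n\to0,\qquad\sum_{n=1}^\infty a_n=\infty. \tag{2}$$

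Extending a proximal method of Wang and Cui [2], Huang and Hong [3] studied the scheme

$$x_1\in C,\qquad x_{n+1}=a_nu_n+b_nS_nx_n+c_nT_nx_n+d_ne_n. \tag{3}$$

Call a nonnegative sequence *negligible* if it is at most $o(a_n)$ plus a summable sequence. We say that the data of (3) are *admissible* if:

- $S_n,T_n:C\to C$ are *uniformly averaged*, that is, $S_n=(1-\lambda)I+\lambda G_n$ and $T_n=(1-\lambda)I+\lambda K_n$ for one $\lambda\in(0,1)$ and nonexpansive $G_n,K_n:C\to X$;
- $\Omega=\bigcap_n(F(S_n)\cap F(T_n))$ is nonempty;
- $\{u_n\}\subset C$ converges to $u$, and $\{e_n\}\subset C$ is bounded;
- $a_n,b_n,c_n,d_n\ge0$ have sum 1, (2) holds, and $\{d_n\}$ is negligible.

Theorem 3.2 of [3] gives $x_n\to Q_\Omega u$ in a Hilbert space, for a slightly smaller class of data, provided that there are constants $\kappa(m)$ with

$$\begin{gathered}\liminf_n b_n>0,\qquad\liminf_n c_n>0,\\ \|S_mx-x\|+\|T_mx-x\|\le\kappa(m)\big(\|S_nx-x\|+\|T_nx-x\|\big),\quad\forall n\ge m,\ \forall x\in C.\end{gathered} \tag{4}$$

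In Banach spaces, theorems of this kind are usually obtained in one of two ways. The first compares consecutive steps, and so needs a single mapping or slowly varying mappings; see Shioji and Takahashi [4], Chidume and Chidume [5], Suzuki [6] and Aoyama *et al.* [7]. It does not allow $b_n$ and $c_n$ to oscillate freely. The second uses strong nonexpansiveness; see Saejung [8] and Aoyama and Toyoda [9, 10].

The closest result known to us is [10, Theorem 3.1], which treats strongly nonexpansive sequences satisfying the NST condition. It yields the Huang–Hong theorem when $X$ is uniformly convex. Without uniform convexity, averaged mappings need not be strongly nonexpansive (Example 3.8). For related conditions on sequences of mappings in Hilbert spaces, including intermittent control, see [11, 12].

We therefore ask how much convexity the theorem really needs. Call a sequence $\{V_n\}$ of mappings *pointwise compact* if $\{V_nx:n\in\mathbb N\}$ is relatively norm compact for each $x\in C$. Section 3 contains the following answers.

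(I) *Scheme (3) converges strongly to $Q_\Omega u$ for all admissible data satisfying (4) with $\{S_n\}$ and $\{T_n\}$ pointwise compact if and only if $X$ is strictly convex* (Theorem 3.6).

(II) *It does so for all admissible data satisfying (4) if and only if $X$ has the following property* (Theorem 3.7):

> (D) If $v_i,w_i$ are unit vectors, $\|v_i+w_i\|\to2$, and $\liminf_i\langle h,Jv_i\rangle>0$ for some $h\in X$, then $\|v_i-w_i\|\to0$.

(III) *For a pointwise compact, uniformly averaged sequence with a common fixed point, Halpern's iteration converges strongly to a common fixed point for all anchors, starting points and weights satisfying (2) if and only if every recurrent point, as defined in Section 2, is a common fixed point* (Theorem 3.4).

Property (D) lies strictly between uniform convexity and strict convexity. In particular, (II) contains the theorem of Huang and Hong. Section 4 treats zeros of accretive operators. Reflexivity and the smoothness of the norm are standing assumptions, and we do not claim that they are necessary.

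The proof does not begin by showing that $x_{n+1}-x_n\to0$. If convergence fails, the quantity $\langle u-p,J(x_n-p)\rangle$, where $p=Q_\Omega u$, stays bounded away from zero on arbitrarily long stretches. These stretches produce a measure-preserving system, and a Browder curve in a Bochner space over that system gives a contradiction.

Several ingredients are borrowed. The minimization argument for the Browder curve goes back to Reich [13] and Takahashi and Ueda [14], and the comparison of Halpern's iteration with that curve is as in [4]. The choice of indices in Lemma 3.2 is in the spirit of Maingé [15]. Viewing stationary orbits as fixed points in a function space is standard for random dynamical systems [16].

## 2 Preliminaries

We first collect the consequences of smoothness that we need. Parts (a) and (b) below are standard [17], and (c) is a form of Šmulian's criterion.

**Lemma 2.1**

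(a) *$\|x+y\|^2\le\|x\|^2+2\langle y,J(x+y)\rangle$ for all $x,y\in X$.*

(b) *$J$ is uniformly norm-to-weak continuous on bounded sets. For each $h\in X$, uniformly for $x$ in a bounded set,*
$$\|x+th\|^2=\|x\|^2+2t\langle h,Jx\rangle+o(t)\quad(t\to0).$$

(c) *Let $\|x_i\|,\|y_i\|\le\rho_i$ with $\{\rho_i\}$ bounded, and let $z_i=\beta_ix_i+(1-\beta_i)y_i$ with $0<\varepsilon\le\beta_i\le1$. If $\rho_i-\|z_i\|\to0$, then $\rho_i-\|x_i\|\to0$ and $Jz_i-Jx_i\to0$ weakly.*

*Proof of (c)* The first assertion follows from $\rho_i-\|z_i\|\ge\varepsilon(\rho_i-\|x_i\|)$. Put $m_i=(x_i+z_i)/2$. Then $z_i$ is a convex combination of $m_i$ and $y_i$ in which $m_i$ has weight $2\beta_i/(1+\beta_i)\ge\varepsilon$. Hence also $\rho_i-\|m_i\|\to0$. By (b),
$$2\|m_i\|^2\le\|x_i+th\|^2+\|z_i-th\|^2\le2\rho_i^2+2t\langle h,Jx_i-Jz_i\rangle+o(t)$$
uniformly in $i$. Let $i\to\infty$, and then let $t\to0$ from either side. □

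**Lemma 2.2** [18] *Assume (2). If $t_n\ge0$ and $t_{n+1}\le(1-a_n)t_n+\varepsilon_n$ with $\{\varepsilon_n\}$ negligible, then $t_n\to0$.*

**Lemma 2.3** *Let $T$ be a nonexpansive self-mapping of a closed convex subset of a reflexive Banach space $E$, with $F(T)\ne\varnothing$. Then every nonempty bounded closed convex $T$-invariant set $M$ meets $F(T)$.*

If $E$ is strictly convex, the unique point of $M$ nearest to a given fixed point is fixed. If $E$ is uniformly smooth, it has normal structure and Kirk's theorem applies [19]. The general case follows from the theorem of the preprint [20]: every nonexpansive self-mapping of a nonempty bounded closed convex subset of a real reflexive Banach space has a fixed point.

We apply Lemma 2.3 only to $X$ and to $L^2(\mu;X)$ for a probability measure $\mu$. The latter space is reflexive, and it inherits strict convexity and uniform smoothness from $X$ [21, 22]. Thus [20] is needed only when $X$ has neither property. In particular, (I) and (II) do not depend on it.

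Let $\{U_n\}$ be nonexpansive self-mappings of $C$ fixing a point $p$. A sequence $(n_i,y_i)$, with $n_1<n_2<\cdots$ and $\{y_i\}$ bounded in $C$, is *lossless* at $p$ if
$$\|y_i-p\|-\|U_{n_i}y_i-p\|\to0.$$
We call $\{U_n\}$ *$J$-regular* at $p$ if $J(U_{n_i}y_i-p)-J(y_i-p)\to0$ weakly for every such sequence.

**Lemma 2.4** *Each of the following conditions makes $\{U_n\}$ $J$-regular at $p$:*

(a) *$\{U_n\}$ is uniformly averaged;*

(b) *$\|U_nx-p\|\le\|\frac12(x+U_nx)-p\|$ for all $n$ and $x$;*

(c) *$U_n=\beta_nS_n+(1-\beta_n)T_n$, where $\beta_n\in[0,1]$ and $\{S_n\},\{T_n\}$ are $J$-regular at $p$.*

*Proof* Take $p=0$, a lossless sequence, and $\rho_i=\|y_i\|$. In case (a), apply Lemma 2.1(c) with the weight $1-\lambda$ on $y_i$. In case (b), apply it to compare the midpoint of $y_i$ and $U_{n_i}y_i$ with each endpoint.

In case (c), by passing to subsequences and by symmetry, we may assume $\beta_{n_i}\ge1/2$. Lemma 2.1(c) shows that the sequence is lossless for $\{S_n\}$ and that $JU_{n_i}y_i-JS_{n_i}y_i\to0$ weakly. The $J$-regularity of $\{S_n\}$ finishes the proof. □

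A point $z\in C$ is *recurrent* for self-mappings $\{V_n\}$ of $C$ if, for every $\varepsilon>0$ and $N\in\mathbb N$, there are integers $N\le m_0<m_1<\dots<m_N$ with
$$\|V_{m_j-1}\cdots V_{m_0}z-z\|<\varepsilon,\quad j=1,\dots,N.$$
The set of recurrent points is denoted by $\operatorname{Rec}\{V_n\}$. It always contains $\bigcap_nF(V_n)$.

Finally, we use two facts from ergodic theory [23]. A homeomorphism $\sigma$ of a nonempty compact metric space has an ergodic invariant Borel probability measure. Moreover, if $\eta$ is a measurable map into a separable metric space, then $\eta(\omega)$ is a cluster point of $\{\eta(\sigma^k\omega)\}_{k\ge1}$ for almost every $\omega$. This is Poincaré's recurrence theorem applied to the preimages of a countable base.

## 3 Strong convergence theorems

We begin with a lemma on stationary limits of a sequence of mappings. Suppose that

$$\begin{gathered}\{V_n\}\text{ is a pointwise compact sequence of nonexpansive self-mappings of }C,\\ \operatorname{Rec}\{V_n\}=\bigcap_nF(V_n)=:\Omega\ne\varnothing.\end{gathered} \tag{5}$$

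Fix $u\in C$ and $q_0\in\Omega$. Let $D$ be the smallest closed convex set that contains $u$ and $q_0$ and is invariant under every $V_n$. It lies in the ball of radius $\|u-q_0\|$ about $q_0$. It is separable, being the closure of the set obtained by taking images and convex hulls countably many times.

Let $\mathcal V$ be the closure of $\{V_n|_D\}$ under pointwise norm convergence. This is a compact metrizable set of nonexpansive self-mappings of $D$, and evaluation and composition are jointly continuous on it. A finite string in $\mathcal V$ is a *limit string* if it is a limit of strings $(V_{m_i},V_{m_i+1},\dots,V_{m_i+l})$ with $m_i\to\infty$. Let $\Sigma\subset\mathcal V^{\mathbb Z}$ consist of the sequences all of whose finite blocks are limit strings. It is closed and shift invariant, and it is nonempty by compactness.

**Lemma 3.1** *Assume (5). Let $\sigma$ be a homeomorphism of a compact metric space $Z$ with an ergodic invariant probability measure $\mu$. Let $\omega\mapsto W_\omega\in\mathcal V$ be continuous, with $(W_{\sigma^k\omega})_{k\in\mathbb Z}\in\Sigma$ for all $\omega$. On the set $\mathcal D$ of $D$-valued elements of $L^2(\mu;X)$, define*
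$$(\mathcal T\xi)(\sigma\omega)=W_\omega\xi(\omega).$$
*For $t\in(0,1)$, let $\xi_t\in\mathcal D$ be the solution of $\xi_t=tu+(1-t)\mathcal T\xi_t$. Then $Q_\Omega u$ exists, and $\xi_t$ converges in $L^2$ to the constant $Q_\Omega u$ along some sequence $t\to0$.*

Taking $Z=\Sigma$ shows that (5) alone implies the existence of $Q_\Omega u$.

*Proof* Since $\mu$ is invariant, $\mathcal T$ is nonexpansive, so $\xi_t$ exists by the contraction principle. The constant $q_0$ is fixed by $\mathcal T$.

We first identify all fixed points. If $\mathcal T\eta=\eta$, then almost everywhere
$$\eta(\sigma^k\omega)=W_{\sigma^{k-1}\omega}\cdots W_\omega\eta(\omega),\quad k\ge1.$$
For almost every $\omega$, these points return infinitely often to every neighbourhood of $\eta(\omega)$. Any $N$ of the returns involve a single limit string, which can be approximated by arbitrarily late strings of $\{V_n\}$. Hence $\eta(\omega)\in\operatorname{Rec}\{V_n\}=\Omega$. Every member of $\mathcal V$ fixes $\Omega\cap D$ pointwise, so $\eta\circ\sigma=\eta$. By ergodicity, $\eta$ is a constant belonging to $\Omega$.

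For $q\in\Omega$ and $W\in\mathcal V$ we have $\|Wz-q\|\le\|z-q\|$ on $D$. Thus $\|\mathcal T\xi_t-q\|_2\le\|\xi_t-q\|_2$. Pairing the identity $\xi_t-q=t(u-q)+(1-t)(\mathcal T\xi_t-q)$ with $J(\xi_t-q)$ and integrating gives

$$\|\xi_t-q\|_2^2\le\int\langle u-q,J(\xi_t-q)\rangle\,d\mu. \tag{6}$$

Choose $t_i\to0$ and a free ultrafilter $\mathfrak U$ on $\mathbb N$, and put $\varphi(\xi)=\lim_{\mathfrak U}\|\xi_{t_i}-\xi\|_2^2$. This function is convex and continuous on the weakly compact set $\mathcal D$. Since $\xi_t-\mathcal T\xi_t\to0$, we have $\varphi\circ\mathcal T\le\varphi$. By Lemma 2.3, some minimizer of $\varphi$ is fixed by $\mathcal T$, and is therefore a constant $p\in\Omega\cap D$.

From $\varphi(p+\theta(u-p))\ge\varphi(p)$ and Lemma 2.1(b), we obtain, as $\theta\downarrow0$,
$$\lim_{\mathfrak U}\int\langle u-p,J(\xi_{t_i}-p)\rangle\,d\mu\le0.$$
By (6), a subsequence of $\{\xi_{t_i}\}$ converges to $p$ in $L^2$ and almost everywhere. Passing to the limit in (6) gives $\|p-q\|^2\le\langle u-q,J(p-q)\rangle$ for every $q\in\Omega$. This is (1). □

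We now consider sequences $\{x_n\}\subset C$ satisfying

$$x_{n+1}=a_nu+(1-a_n)U_nx_n+r_n, \tag{7}$$

where (2) holds and $\{\|r_n\|\}$ is negligible.

**Lemma 3.2** *Let $\{U_n\}$ be nonexpansive self-mappings of $C$ that fix $p$ and are $J$-regular at $p$, and let $\{x_n\}$ satisfy (7). Then $\{x_n\}$ is bounded and $x_{n+1}-U_nx_n\to0$. If $s:=\limsup_n\|x_n-p\|^2>0$, there are $n_1<n_2<\cdots$ such that, for every fixed $k\ge1$, the sequence $(n_i-k,x_{n_i-k})$ is lossless and*

$$\lim_i\|x_{n_i-k}-p\|^2=s,\qquad\liminf_i\langle u-p,J(x_{n_i-k}-p)\rangle\ge s/4. \tag{8}$$

*Proof* Take $p=0$. The inequality $\|x_{n+1}\|\le a_n\|u\|+(1-a_n)\|x_n\|+\|r_n\|$ shows that $M=\sup_n\|x_n\|$ is finite. It follows that $x_{n+1}-U_nx_n\to0$. By Lemma 2.1(a),
$$\|x_{n+1}\|^2\le(1-a_n)\|x_n\|^2+2a_n\langle u,Jx_{n+1}\rangle+2M\|r_n\|.$$

Suppose that, for some $\delta\in(0,s/2)$, all large $n$ with $\|x_n\|^2>s-\delta$ satisfy $\langle u,Jx_n\rangle\le s/4$. Then $t_n=\max\{\|x_n\|^2-s+\delta,0\}$ eventually satisfies
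$$t_{n+1}\le(1-a_n)t_n+2M\|r_n\|.$$
Lemma 2.2 gives $t_n\to0$, contrary to the definition of $s$. Hence there are $n_i$ for which (8) holds with $k=0$.

Assume (8) for some $k$, and put $n=n_i-k-1$. Then
$$\sqrt s-o(1)\le\|U_nx_n\|\le\|x_n\|\le\sqrt s+o(1).$$
So this sequence is lossless and $\|x_n\|^2\to s$. By $J$-regularity and Lemma 2.1(b), $\langle u,Jx_{n+1}-Jx_n\rangle\to0$ along it. This proves (8) for $k+1$. □

In the next theorem, the mappings $U_n$ that are iterated need not form a pointwise compact sequence. They only have to agree asymptotically with such a sequence at the points that matter.

**Theorem 3.3** *Assume (5), let $u\in C$, and put $p=Q_\Omega u$. Let $\{U_n\}$ be nonexpansive self-mappings of $C$ that fix $p$ and are $J$-regular at $p$. Suppose that*

$$U_{n_i}y_i-V_{n_i}y_i\to0 \tag{9}$$

*whenever $(n_i,y_i)$ is lossless for $\{U_n\}$ at $p$ and $\liminf_i\langle u-p,J(y_i-p)\rangle>0$. Then every sequence satisfying (7) converges strongly to $p$.*

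*Proof* Take $p=0$, and form $D$, $\mathcal V$ and $\Sigma$ with $q_0=0$. Suppose that $s=\limsup_n\|x_n\|^2>0$, and take $n_i$ from Lemma 3.2. By (8) and Lemma 2.1(b), there is $\tau\in(0,1)$, independent of $k$, with

$$\limsup_i\|x_{n_i-k}-\tau u\|^2\le s-\tau s/4,\quad k\ge1. \tag{10}$$

By (9), we also have

$$x_{n_i-k+1}-V_{n_i-k}x_{n_i-k}\to0,\quad k\ge1. \tag{11}$$

Let $\Psi$ be the pointwise closure of the functions $z\mapsto\|x_n-z\|^2$ on $D$. Its members are convex, uniformly bounded and uniformly Lipschitz, so $\Psi$ is compact and metrizable. Let $Z\subset(\mathcal V\times\Psi)^{\mathbb Z}$ consist of all $\omega=(W^k,\psi^k)_{k\in\mathbb Z}$ such that $(W^k)\in\Sigma$ and, for every $k$,

$$\psi^{k+1}\circ W^k\le\psi^k,\qquad\psi^k(0)=s,\qquad\psi^k(\tau u)\le s-\tau s/4. \tag{12}$$

This set is closed and invariant under the shift $\sigma$.

To see that $Z$ is nonempty, pass to a subsequence along which
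$$V_{n_i-k}\to W^{-k},\qquad\|x_{n_i-k}-\cdot\|^2\to\psi^{-k}$$
for every $k\ge1$. For $k\ge2$ and $z\in D$, (11) gives
$$\psi^{-k+1}(W^{-k}z)=\lim_i\|V_{n_i-k}x_{n_i-k}-V_{n_i-k}z\|^2\le\psi^{-k}(z).$$
The other conditions in (12) follow from (8) and (10). Thus arbitrarily long finite strings satisfy the conditions defining $Z$. By shifting them and using compactness, we get $Z\ne\varnothing$.

Choose an ergodic invariant probability measure $\mu$ on $Z$. Write $(W_\omega,\psi_\omega)$ for the zeroth coordinate of $\omega$, and let $\mathcal T$ and $\xi_t$ be as in Lemma 3.1. The functional
$$\Phi(\xi)=\int\psi_\omega(\xi(\omega))\,d\mu(\omega),\quad\xi\in\mathcal D,$$
is convex and Lipschitz. Invariance of $\mu$ and (12) give
$$\Phi(\mathcal T\xi)\le\Phi(\xi),\qquad\Phi(0)=s,\qquad\Phi(\tau u)\le s-\tau s/4.$$

For $0<t<\tau$, the convex function $g(\theta)=\Phi(\theta u+(1-\theta)\mathcal T\xi_t)$ satisfies $g(0)\le\Phi(\xi_t)=g(t)$. Hence $g(0)\le g(\tau)$, that is,
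$$\Phi(\mathcal T\xi_t)\le\Phi\big(\tau u+(1-\tau)\mathcal T\xi_t\big).$$
By Lemma 3.1, $\xi_t\to0$, and hence $\mathcal T\xi_t\to0$, along a sequence $t\to0$. We obtain $\Phi(0)\le\Phi(\tau u)$, a contradiction. □

Taking $V_n=U_n$ leads to an exact criterion.

**Theorem 3.4** *Let $\{U_n\}$ be a pointwise compact sequence of nonexpansive self-mappings of $C$ with $\Omega=\bigcap_nF(U_n)\ne\varnothing$. Suppose that it is uniformly averaged or, more generally, $J$-regular at every point of $\Omega$. The following are equivalent:*

(i) *$\operatorname{Rec}\{U_n\}=\Omega$;*

(ii) *for every $u\in C$, the point $Q_\Omega u$ exists and every sequence satisfying (7) converges strongly to it;*

(iii) *for all $u,x_1\in C$ and all $\{a_n\}\subset(0,1)$ satisfying (2), the iteration $x_{n+1}=a_nu+(1-a_n)U_nx_n$ converges strongly to a point of $\Omega$.*

*Proof* Lemmas 2.4 and 3.1 and Theorem 3.3 give (i)⇒(ii). Clearly (ii)⇒(iii).

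Assume (iii), and let $z$ be recurrent. For $N=2,3,\dots$, choose successive disjoint strings of integers $m_{N,0}<\dots<m_{N,N^2}$ such that the orbit
$$y_{m_{N,0}}=z,\qquad y_{n+1}=U_ny_n$$
is within $1/N$ of $z$ at each time $m_{N,j}$. Put $a_n=1/N$ if $n+1=m_{N,j}$ for some $j\ge1$, and $a_n=2^{-n}$ for all other $n$. Then (2) holds.

Take $u=x_1=z$, fix $q\in\Omega$, and put $\rho=\|z-q\|$. All the points $x_n$ and $y_n$ lie within $\rho$ of $q$. Between the times $m_{N,0}$ and $m_{N,N^2}$,
$$\|x_{n+1}-y_{n+1}\|\le(1-a_n)\|x_n-y_n\|+a_n\|z-y_{n+1}\|.$$
Iterating this inequality gives
$$\|x_{m_{N,N^2}}-z\|\le2\rho(1-1/N)^{N^2}+\frac2N+2\rho\sum_{n\ge m_{N,0}}2^{-n}\longrightarrow0.$$
Thus $z$ is a cluster point of $\{x_n\}$, and (iii) forces $z\in\Omega$. □

**Corollary 3.5** *Let $P_1,\dots,P_r$ be commuting averaged self-mappings of $C$ with $\Omega=\bigcap_jF(P_j)\ne\varnothing$. Let $U_n=P_{j(n)}$, where, for some $L$, every index occurs among any $L$ consecutive values of $j(n)$. Then every sequence satisfying (7) converges strongly to $Q_\Omega u$.*

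*Proof* Let $z$ be recurrent and fix $j$. By commutativity, $z$ is a limit of points $y_i=W_iP_j^{k_i}z$, where $k_i\to\infty$ and $W_i$ is nonexpansive and commutes with $P_j$. Hence
$$\|P_jy_i-y_i\|\le\|P_j^{k_i+1}z-P_j^{k_i}z\|.$$
The right side tends to zero by Ishikawa's theorem [24] that bounded orbits of averaged mappings are asymptotically regular. So $P_jz=z$, and Theorem 3.4 applies. □

The case $r=1$ recovers the convergence theorems of [5, 6] in our setting. It also shows that the constant sequence $V_n=(I+T)/2$ satisfies (5) for every nonexpansive $T:C\to C$ with a fixed point. With this choice, Theorem 3.3 contains [10, Theorem 3.1], whose hypotheses give $U_{n_i}y_i-y_i\to0$ and $Ty_i-y_i\to0$ along lossless sequences.

We return to (3). For admissible data, put $\beta_n=b_n/(b_n+c_n)$, with $\beta_n=1/2$ for the finitely many $n$ at which the denominator vanishes. Set

$$U_n=\beta_nS_n+(1-\beta_n)T_n=(1-\lambda)I+\lambda\beta_nG_n+\lambda(1-\beta_n)K_n. \tag{13}$$

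These mappings are uniformly averaged. For $q\in\Omega$ we have
$$\|x_{n+1}-q\|\le\max\{\|x_n-q\|,\|u_n-q\|,\|e_n-q\|\},$$
so $\{x_n\}$ is bounded. Hence (3) has the form (7), with $r_n=a_n(u_n-u)+d_n(e_n-U_nx_n)$.

**Theorem 3.6**

(a) *Let $X$ be strictly convex, and let the data of (3) be admissible with $\{S_n\}$ and $\{T_n\}$ pointwise compact. Suppose that for every $z\in C\setminus\Omega$ there is an integer $L\ge0$ with*

$$\liminf_{n\to\infty}\sum_{k=n}^{n+L}\big(b_k\|S_kz-z\|+c_k\|T_kz-z\|\big)>0. \tag{14}$$

*Then $x_n\to Q_\Omega u$. Condition (4) implies (14) with $L=0$.*

(b) *If $X$ is not strictly convex, there are admissible data satisfying (4), with $S_n$ and $T_n$ linear and independent of $n$, for which $\{x_n\}$ is a constant sequence outside $\Omega$.*

*Proof* (a) The sequence (13) is pointwise compact, and
$$\Omega\subset\bigcap_nF(U_n)\subset\operatorname{Rec}\{U_n\}.$$
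By Theorem 3.4, it suffices to show that every recurrent point $z$ lies in $\Omega$.

Fix $q\in\Omega$. The distance to $q$ does not increase along an orbit. Recurrence therefore provides $m_i\to\infty$ with
$$\|U_{m_i+k}\cdots U_{m_i}z-q\|\to\|z-q\|\quad\text{for every }k\ge0.$$
We show by induction on $k$ that

$$\beta_n\|S_nz-z\|+(1-\beta_n)\|T_nz-z\|\to0\quad\text{along }n=m_i+k. \tag{15}$$

If (15) holds for all smaller $k$, then $U_{m_i+k-1}\cdots U_{m_i}z\to z$; for $k=0$ the product is empty. Consequently $\|U_nz-q\|\to\|z-q\|$ along $n=m_i+k$.

Every subsequence has a further subsequence along which $\beta_n$, $G_nz$ and $K_nz$ converge. In the limit, (13) expresses a point of the sphere of radius $\|z-q\|$ about $q$ as a convex combination of three points of the corresponding ball. One of them is $z$, with positive weight. By strict convexity, every point with positive weight equals $z$. This proves (15). Thus (14) fails at $z$ for every $L$, and so $z\in\Omega$.

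Finally, if $z\notin\Omega$, some $S_m$ or $T_m$ moves $z$. Then (4) gives (14) with $L=0$.

(b) There are distinct unit vectors $v,w$ and a functional $f$ of norm one with $f(v)=f(w)=1$. On $C=X$, put
$$Sx=\tfrac12(x+f(x)v),\qquad Tx=\tfrac12(x+f(x)w).$$
Then $\Omega=\{0\}$. Take $a_n=1/(n+1)$, $b_n=c_n$, $d_n=0$ and $u_n=x_1=(v+w)/2$. The iteration stays at the nonzero point $(v+w)/2$. □

Condition (14) is also necessary in the following sense. If it fails at some $z\notin\Omega$ for every $L$, then $z$ is recurrent, because
$$\|U_{n+l}\cdots U_nz-z\|\le\sum_{k=n}^{n+l}\|U_kz-z\|.$$
The proof of Theorem 3.4 then gives an anchor and weights $a_n$ for which the iteration with the same ratios $\beta_n$ does not converge to a point of $\Omega$.

We next remove pointwise compactness.

**Theorem 3.7** *The following are equivalent:*

(i) *$X$ has property (D);*

(ii) *for every $C$ and all admissible data satisfying (4), the point $Q_\Omega u$ exists and the sequence (3) converges strongly to it.*

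*Proof* (i)⇒(ii). Applying (D) to constant sequences shows that $X$ is strictly convex. Following Bruck [25], put
$$V=\sum_{m=1}^\infty2^{-m-1}(S_m+T_m).$$
This is a nonexpansive self-mapping of $C$ that fixes $\Omega$. The point $Vz$ is a convex combination, with positive weights, of $z$ and all the points $G_mz$ and $K_mz$. Strict convexity gives $\|Vz-q\|<\|z-q\|$ for $q\in\Omega$ and $z\notin\Omega$. Such a point $z$ cannot be recurrent, so the constant sequence $V_n=V$ satisfies (5). In particular $p=Q_\Omega u$ exists, and we take $p=0$.

It remains to check (9) for the mappings (13). Let $(n_i,y_i)$ be lossless with $\liminf_i\langle u,Jy_i\rangle>0$. Then $\rho_i=\|y_i\|$ is bounded and eventually bounded away from zero. For large $n$, the three weights in (13) are at least some $\varepsilon>0$. Hence
$$\|U_{n_i}y_i\|\le\varepsilon\|y_i+G_{n_i}y_i\|+(1-2\varepsilon)\rho_i.$$
It follows that $2\rho_i-\|y_i+G_{n_i}y_i\|\to0$ and $\rho_i-\|G_{n_i}y_i\|\to0$. After normalization, (D) gives $G_{n_i}y_i-y_i\to0$. In the same way, $K_{n_i}y_i-y_i\to0$.

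Thus $U_{n_i}y_i-y_i\to0$. By (4), $S_my_i-y_i\to0$ and $T_my_i-y_i\to0$ for every $m$, and dominated convergence gives $Vy_i-y_i\to0$. This proves (9), and Theorem 3.3 applies.

(ii)⇒(i). Suppose that (D) fails. Then there are $\varepsilon>0$, $h\in X$ and unit vectors $v_i,w_i$ such that, with $z_i=(v_i+w_i)/2$,
$$\|v_i-w_i\|\ge\varepsilon,\qquad\|z_i\|\to1,\qquad\liminf_i\langle h,Jv_i\rangle>0.$$
For large $i$, put $f_i=Jz_i/\|z_i\|$. By Lemma 2.1(c), a suitable positive multiple $u$ of $h$ satisfies $f_i(u)\ge1$ for all large $i$. For each $m\ge0$, choose such an index $i=i(m)$ with $(1-\|z_i\|)\|u\|\le4^{-m}$. On $C=X$, define
$$G_nx=f_i(x)v_i,\qquad K_nx=f_i(x)w_i\qquad(2^m\le n<2^{m+1}).$$
Take $\lambda=1/2$, $a_n=1/(n+1)$, $b_n=c_n$, $d_n=0$ and $u_n=x_1=u$.

The quantity $\Delta_n(x)=\|G_nx-x\|+\|K_nx-x\|$ is at least $\varepsilon|f_i(x)|$ and at least $\|x\|-|f_i(x)|$. Therefore
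$$\frac{\varepsilon}{1+\varepsilon}\|x\|\le\Delta_n(x)\le4\|x\|.$$
So the data are admissible, (4) holds, and $\Omega=\{0\}$.

We have $\|x_n\|\le\|u\|$ for all $n$. For $2^m\le n<2^{m+1}$, we also have $f_i(U_nx)=\frac12(1+\|z_i\|)f_i(x)$, and hence
$$(n+1)f_i(x_{n+1})\ge nf_i(x_n)+1-2^{-m}.$$
Summing over these $n$ and dividing by $2^m$ gives
$$2\|x_{2^{m+1}}\|+\|x_{2^m}\|\ge1-2^{-m}.$$
Thus $x_n$ does not converge to $0$, and (ii) fails. □

The three convexity properties are distinct even among uniformly smooth spaces.

**Example 3.8** Let $|\cdot|$, $\mathbb B$ and $\{\mathbf e_n\}$ be the usual norm, closed unit ball and basis of $\ell^2$. Define $B\mathbf e_{2n-1}=\mathbf e_{2n-1}$ and $B\mathbf e_{2n}=\mathbf e_{2n}/n$. Let $Y$ be $\ell^2$ with the equivalent norm whose unit ball is $\mathbb B+B(\mathbb B)$. Its dual norm is $\|f\|_*=|f|+|Bf|$.

*The space $Y$ is uniformly smooth.* If $\|f_i\|_*=\|g_i\|_*=1$ and $\|f_i+g_i\|_*\to2$, then $|f_i|+|g_i|-|f_i+g_i|\to0$. Hence $f_i/|f_i|-g_i/|g_i|\to0$, and so $f_i-g_i\to0$. Thus the dual norm is uniformly convex.

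*The space $Y$ has (D).* Let $v_i,w_i,h$ be as in (D), and let $f_i$ be the norm-one functional that norms $v_i+w_i$. Then $f_i(v_i)\to1$ and $f_i(w_i)\to1$, while $\liminf_if_i(h)>0$ by Lemma 2.1(c). So no subsequence of $\{f_i\}$ is weakly null. As $B$ is injective, $\liminf_i|Bf_i|>0$. Writing $v_i=v_i'+Bv_i''$ with $v_i',v_i''\in\mathbb B$, we deduce from $f_i(v_i)\to1$ that
$$v_i'-\frac{f_i}{|f_i|}\to0,\qquad v_i''-\frac{Bf_i}{|Bf_i|}\to0.$$
The same holds for $w_i$, so $v_i-w_i\to0$.

*The space $Y$ is not uniformly convex.* The points $\mathbf e_{2n}\pm\mathbf e_{2n-1}$ lie in its unit ball at distance at least 1 from each other, and their midpoint has norm at least $n/(n+1)$. These points also show that the projection onto the even coordinates is not strongly nonexpansive, although it is the average of $I$ and an isometry.

Finally, $\mathbb R\oplus_2Y$ is uniformly smooth and strictly convex, but it fails (D). Indeed, take unit vectors $v_i,w_i$ witnessing the failure of uniform convexity in $Y$, and consider $(1,v_i)/\sqrt2$, $(1,w_i)/\sqrt2$ and $h=(1,0)$. Hence pointwise compactness cannot be dropped from Theorem 3.6(a), even under (4).

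## 4 Applications

We now turn to zeros of accretive operators. An operator $A\subset X\times X$ is *accretive* if $\langle v-w,J(x-y)\rangle\ge0$ whenever $v\in Ax$ and $w\in Ay$. It is *m-accretive* if, in addition, $I+\alpha A$ is onto for every $\alpha>0$. In Hilbert spaces these are the maximal monotone operators.

For an m-accretive $A$, the graph is closed and the resolvent $R^A_\alpha=(I+\alpha A)^{-1}$ is nonexpansive. Moreover, $F(R^A_\alpha)=A^{-1}0$, and $\alpha\mapsto R^A_\alpha x$ is continuous on $(0,\infty)$ [17]. For $q\in A^{-1}0$, accretivity gives

$$\|R^A_\alpha x-q\|^2\le\langle x-q,J(R^A_\alpha x-q)\rangle, \tag{16}$$

and consequently

$$\|R^A_\alpha x-q\|\le\big\|\tfrac12(x+R^A_\alpha x)-q\big\|. \tag{17}$$

By Lemma 2.4(b), every sequence of resolvents of $A$ is $J$-regular at $q$.

The next lemma is the theorem of Reich and of Takahashi and Ueda. We recall the argument to show that Lemma 2.3 is the only fixed point result it needs.

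**Lemma 4.1** [13, 14] *If $A$ is m-accretive and $A^{-1}0\ne\varnothing$, then $R^A_\alpha x\to Q_{A^{-1}0}x$ as $\alpha\to\infty$, for every $x\in X$.*

*Proof* Let $\alpha_i\to\infty$ and $z_i=R^A_{\alpha_i}x$. This sequence is bounded, and $\|z_i-R^A_1z_i\|\le\|x-z_i\|/\alpha_i\to0$. By Lemma 2.3, some zero $q$ minimizes $\lim_{\mathfrak U}\|z_i-\cdot\|^2$ over $X$. Lemma 2.1(b) gives $\lim_{\mathfrak U}\langle x-q,J(z_i-q)\rangle\le0$, so by (16) a subsequence converges to $q$. Passing to the limit in (16), written for an arbitrary zero, identifies $q$ as $Q_{A^{-1}0}x$. □

**Theorem 4.2** *Let $A$ be m-accretive with $A^{-1}0\ne\varnothing$, and let $u,x_1\in X$. Let $a_n,b_n,c_n\ge0$ have sum 1, let $\alpha_n>0$, and define*
$$x_{n+1}=a_nu+b_nx_n+c_nR^A_{\alpha_n}x_n+r_n.$$
*If (2) holds, $\{\|r_n\|\}$ is negligible, $\liminf_nc_n>0$ and $\liminf_n\alpha_n>0$, then $x_n\to Q_{A^{-1}0}u$.*

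*Proof* After discarding finitely many terms, assume $c_n,\alpha_n\ge\varepsilon>0$. Put $p=Q_{A^{-1}0}u$ and
$$\gamma_n=\frac{c_n}{1-a_n},\qquad U_n=(1-\gamma_n)I+\gamma_nR^A_{\alpha_n},\qquad v_n=R^A_{\alpha_n}x_n.$$
By Lemma 2.4, $\{U_n\}$ is $J$-regular at $p$. Suppose that $x_n\not\to p$, and take $s$ and $n_i$ from Lemma 3.2. Lemma 2.1(c), $J$-regularity and (8) give
$$\liminf_i\langle u-p,J(v_{n_i-k}-p)\rangle\ge s/4,\quad k\ge1.$$
By Lemmas 4.1 and 2.1(b), we can fix $\alpha$, independent of $k$, such that $z=R^A_\alpha u$ satisfies
$$\liminf_i\langle u-z,J(v_{n_i-k}-z)\rangle>s/8,\quad k\ge1.$$

Since $(x_n-v_n)/\alpha_n\in Av_n$ and $(u-z)/\alpha\in Az$, Lemma 2.1(a) and accretivity yield
$$\|v_n-z\|^2\le\|x_n-z\|^2-\frac{2\alpha_n}{\alpha}\langle u-z,J(v_n-z)\rangle.$$
Using the convexity of $\|\cdot\|^2$ and $x_{n+1}-U_nx_n\to0$, we obtain
$$\limsup_i\big(\|x_{n_i-k+1}-z\|^2-\|x_{n_i-k}-z\|^2\big)\le-\frac{\varepsilon^2s}{4\alpha}$$
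for every $k\ge1$. Summing over $k=1,\dots,N$, with $N$ large, contradicts the boundedness of $\{x_n\}$. □

In a Hilbert space, Theorem 4.2 is the theorem of Wang and Cui [2]. For $b_n=0$ and $r_n=0$, Aoyama and Toyoda [9] proved it when $X$ is also uniformly convex. Our last result extends [3, Theorem 4.5].

**Theorem 4.3** *Let $X$ be strictly convex, and let $A,B$ be m-accretive with $\Omega=A^{-1}0\cap B^{-1}0\ne\varnothing$. Let $u_n\to u$ and let $\{e_n\}$ be bounded. Suppose that $a_n,b_n,c_n,d_n\ge0$ have sum 1, that (2) holds, and that $\{d_n\}$ is negligible. For $x_1\in X$ and $\alpha_n,\alpha_n'>0$, define*
$$x_{n+1}=a_nu_n+b_nR^B_{\alpha'_n}x_n+c_nR^A_{\alpha_n}x_n+d_ne_n.$$
*If $b_n$, $c_n$, $\alpha_n$ and $\alpha_n'$ have positive lower limits, then $x_n\to Q_\Omega u$.*

*Proof* As in (13), the scheme has the form (7) with $U_n=\beta_nR^B_{\alpha_n'}+(1-\beta_n)R^A_{\alpha_n}$. This sequence is $J$-regular at every point of $\Omega$ by Lemma 2.4. It is pointwise compact by Lemma 4.1 and the continuity of resolvents in the parameter.

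Let $z$ be recurrent and $q\in\Omega$. Along some sequence of indices $n\to\infty$, we have $\|U_nz-q\|\to\|z-q\|$, and hence $\|R^A_{\alpha_n}z-q\|\to\|z-q\|$. Passing to a subsequence, let $R^A_{\alpha_n}z\to v$. By (17), the points $z$, $v$ and $(z+v)/2$ are equally far from $q$. Strict convexity gives $v=z$.

Thus $(z-R^A_{\alpha_n}z)/\alpha_n\to0$ along this subsequence, and the closedness of the graph gives $0\in Az$. Likewise $0\in Bz$. Hence $\operatorname{Rec}\{U_n\}=\bigcap_nF(U_n)=\Omega$, and Theorem 3.4 applies. □

## References

1. Halpern, B: Fixed points of nonexpanding maps. Bull. Am. Math. Soc. **73**, 957-961 (1967)
2. Wang, F, Cui, H: On the contraction-proximal point algorithms with multi-parameters. J. Glob. Optim. **54**, 485-491 (2012)
3. Huang, YY, Hong, CC: Approximating common fixed points of averaged self-mappings with applications to the split feasibility problem and maximal monotone operators in Hilbert spaces. Fixed Point Theory Appl. (2013)
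4. Shioji, N, Takahashi, W: Strong convergence of approximated sequences for nonexpansive mappings in Banach spaces. Proc. Am. Math. Soc. **125**, 3641-3645 (1997)
5. Chidume, CE, Chidume, CO: Iterative approximation of fixed points of nonexpansive mappings. J. Math. Anal. Appl. **318**, 288-295 (2006)
6. Suzuki, T: A sufficient and necessary condition for Halpern-type strong convergence to fixed points of nonexpansive mappings. Proc. Am. Math. Soc. **135**, 99-106 (2007)
7. Aoyama, K, Kimura, Y, Takahashi, W, Toyoda, M: Approximation of common fixed points of a countable family of nonexpansive mappings in a Banach space. Nonlinear Anal. **67**, 2350-2360 (2007)
8. Saejung, S: Halpern's iteration in Banach spaces. Nonlinear Anal. **73**, 3431-3439 (2010)
9. Aoyama, K, Toyoda, M: Approximation of zeros of accretive operators in a Banach space. Isr. J. Math. **220**, 803-816 (2017)
10. Aoyama, K, Toyoda, M: Approximation of common fixed points of strongly nonexpansive sequences in a Banach space. arXiv:1804.10757 (2018)
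11. Hirstoaga, SA: Iterative selection methods for common fixed point problems. J. Math. Anal. Appl. **324**, 1020-1035 (2006)
12. Cegielski, A, Reich, S, Zalas, R: Regular sequences of quasi-nonexpansive operators and their applications. SIAM J. Optim. **28**, 1508-1532 (2018)
13. Reich, S: Strong convergence theorems for resolvents of accretive operators in Banach spaces. J. Math. Anal. Appl. **75**, 287-292 (1980)
14. Takahashi, W, Ueda, Y: On Reich's strong convergence theorems for resolvents of accretive operators. J. Math. Anal. Appl. **104**, 546-553 (1984)
15. Maingé, PE: Strong convergence of projected subgradient methods for nonsmooth and nonstrictly convex minimization. Set-Valued Anal. **16**, 899-912 (2008)
16. Arnold, L: Random Dynamical Systems. Springer, Berlin (1998)
17. Takahashi, W: Nonlinear Functional Analysis. Yokohama Publishers, Yokohama (2000)
18. Xu, HK: Iterative algorithms for nonlinear operators. J. Lond. Math. Soc. **66**, 240-256 (2002)
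19. Goebel, K, Kirk, WA: Topics in Metric Fixed Point Theory. Cambridge University Press, Cambridge (1990)
20. OpenAI: Fixed points of nonexpansive maps in reflexive Banach spaces. Preprint, github.com/openai/math (2026)
21. Day, MM: Some more uniformly convex spaces. Bull. Am. Math. Soc. **47**, 504-507 (1941)
22. Diestel, J, Uhl, JJ: Vector Measures. American Mathematical Society, Providence (1977)
23. Walters, P: An Introduction to Ergodic Theory. Springer, New York (1982)
24. Ishikawa, S: Fixed points and iteration of a nonexpansive mapping in a Banach space. Proc. Am. Math. Soc. **59**, 65-71 (1976)
25. Bruck, RE: Properties of fixed-point sets of nonexpansive mappings in Banach spaces. Trans. Am. Math. Soc. **179**, 251-262 (1973)
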